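\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathscr G_\varepsilon}
\newcommand{\sP}{\mathscr P}
\newcommand{\sN}{\mathscr N}
\newcommand{\sL}{\mathscr L}

\begin{document}

\title{Maximum-Norm Approximation and Generalization of DeepONets for Stable Convection-Diffusion Problems with General Analytic Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Du, Huang and Li showed that DeepONets approximate the solution operator of a one-dimensional convection-diffusion problem uniformly in the diffusion $\eps$. Their proof uses the position and shape of the layer. We show that, up to logarithms, stability can replace this knowledge in every dimension. Consider $-\eps\Delta u+b\cdot\nabla u+cu=f$ with zero Dirichlet data and analytic $b$ and $c\ge0$, on a bounded Lipschitz domain defined by polynomial inequalities with rational coefficients. Suppose that the solution operator is bounded in the maximum norm uniformly in $\eps$. For positive $c$ this holds for every flow, including recirculating and chaotic ones. Then, for inputs from a Gaussian measure with squared-exponential kernel, ReLU DeepONets of size polynomial in $1/\delta$ and $\ln(1/\eps)$ reach accuracy $\delta$ in the maximum norm. Logarithmic growth in $1/\eps$ is necessary already for a constant flow in a disc. The main step needs only Lipschitz coefficients: it writes the solution, up to a small error, as the mean of an estimator that follows $O(\ln^3(1/\eps))$ pieces of characteristics. We also bound the number of training data polylogarithmically in $1/\eps$, for the mean-square error under any law of the locations and, if the labels are highly accurate, for the maximum error.
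\end{abstract}

\section{Introduction}

When a small parameter $\eps$ multiplies the diffusion term of a transport equation, the solution develops layers. The usual route to a method that stays accurate as $\eps\to0$ is to decompose the solution into regular and layer parts, and then to fit a mesh or a basis to the decomposition \cite{MOS,RST}. The first step is the bottleneck. In several dimensions it is carried out one configuration at a time, and even a constant flow past a circle needs special treatment \cite{HO1,HO2}.

Approximation results for neural networks follow the same pattern. Opschoor, Schwab and Xenophontos \cite{OSX} proved robust exponential rates for reaction-diffusion on an interval, and \cite{RSX} treats finite regularity. In two dimensions, explicit layer correctors have been built into networks for particular geometries \cite{GHJL}. A different line of work turns the walk-on-spheres algorithm into networks for the Poisson equation in high dimension \cite{GH,BCLPZ}. The algorithm has a version for constant drift \cite{Sab}, and Kleinberg and Kruse \cite{KK} recently obtained networks for constant drift in convex domains. They remove the drift by a weight which enters their bounds and grows exponentially in $1/\eps$.

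Du, Huang and Li \cite{DHL} brought deep operator networks (DeepONets) \cite{Lu} and their error analysis \cite{LMK} to this subject. For a one-dimensional problem with positive convection and a Lipschitz solution operator, they proved $\eps$-uniform approximation and generalization estimates. Both their trunk net and their training locations come from a Shishkin mesh. They expected the approach to extend to higher dimensions and supported this by an experiment on the square. Their hypothesis suggests a broader question. \emph{Does Lipschitz continuity of the solution operator already allow a small network to resolve all layers, when nothing is known about where the layers are or what they look like?}

We study this question for
\begin{equation}\label{pde}
\begin{cases}
\sL u:=-\eps\Delta u+b\cdot\nabla u+cu=f&\text{in }\Omega\subset\R^d,\\
u=0&\text{on }\partial\Omega,
\end{cases}
\end{equation}
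with solution operator $\G:f\mapsto u$. We use the maximum norm, because the $L^2$ norm hardly sees a layer. Let $\Omega$ be a bounded Lipschitz domain, let $b$ and $c\ge0$ be Lipschitz, and suppose that $\|\G f\|_\infty\le\Lambda\|f\|_\infty$.

\begin{itemize}
\item At fixed accuracy, $u(x)$ is the mean of an estimator that follows $O(\ln^3(e/\eps))$ pieces of characteristics of the reduced equation (Theorem \ref{red} and Lemma \ref{time}).
\item Suppose also that the data and the domain have short polynomial descriptions, as analytic coefficients do. Then ReLU networks of size polynomial in $\Lambda/\delta$ and $\ln(1/\eps)$ reach accuracy $\delta$ (Theorem \ref{main} and Corollary \ref{don}). There is no further condition on stagnation points, closed or chaotic streamlines, corners, or tangency of the flow to the boundary. The size is polynomial in $d$ whenever the bounds and descriptions of the data, and the number of sensors, are.
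\item For a constant flow in a disc, at least of order $\ln(1/\eps)$ neurons are needed, and a trunk with one hidden layer needs width of order $\eps^{-1/2}$ (Theorem \ref{low}).
\item For bounded inputs that the sensors resolve, least-squares training needs polylogarithmically many samples under any law of the locations (Theorem \ref{gen}). For analytic coefficients, polylogarithmically many highly accurate labels determine the operator in the maximum norm (Theorem \ref{ident}).
\end{itemize}

We know of no earlier maximum-norm bound that is polylogarithmic in $1/\eps$ for general flows. For special problems, such as those in \cite{DHL,OSX}, the known rates in $\delta$ are much better than ours.

The estimator alternates exact transport with Gaussian displacements, as in viscous splitting \cite{Cho,BM}. The difficulty is the boundary. The classical analysis of killed diffusions \cite{Gob,GM} uses derivatives of the solution, which blow up as $\eps\to0$. We instead enclose the split path between two paths, one pushed into the domain and one pushed out of it. On a geometric time grid, the relative entropy of these pushes depends on $\eps$ only through a logarithm. Estimating a discretization error by Girsanov's theorem and Pinsker's inequality is familiar from sampling \cite{Dal}. The passage from an algorithm to a network also uses known devices, credited where they occur.

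Section \ref{prelim} fixes the setting. Section \ref{approx} treats approximation and Section \ref{general} treats generalization. Section \ref{ex} gives examples and Section \ref{concl} lists open questions. Two technical lemmas are proved in the Appendix.

\section{Preliminaries}\label{prelim}

Throughout, $\Omega\subset(-1,1)^d$ is open and nonempty, $0<\eps\le1$, and $\|\cdot\|_\infty$ is the supremum norm on $\overline\Omega$. We write $B(y,r)$ for the closed Euclidean ball. Constants hidden in $\lesssim$ are absolute unless stated otherwise.

\subsection{DeepONets}

All networks are feedforward ReLU networks, and the size of a network is its number of neurons. A DeepONet with sensors $x_1,\dots,x_m\in[-1,1]^d$, branch net $\mathscr A:\R^m\to\R^p$ and trunk net $\boldsymbol\tau=(\tau_0,\dots,\tau_p)$ is the operator
\[
\sN(f)(x)=\tau_0(x)+\sum_{k=1}^p\mathscr A_k\big(f(x_1),\dots,f(x_m)\big)\tau_k(x).
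\]
We give $\eps$ to the trunk as an extra input, so that one network serves a range of diffusion parameters, and then write $\sN_\eps$.

\subsection{Assumptions}

One integer $M\ge\max\{d,2\}$ bounds all constants of the data.

\begin{assumption}[Regularity]\label{A1}
\leavevmode
\begin{enumerate}
\item[(i)] The functions $b:\R^d\to\R^d$ and $c:\R^d\to[0,\infty)$ are bounded by $M$ and $M$-Lipschitz.
\item[(ii)] There is a field $V:\R^d\to\R^d$, bounded by $M$ and $M$-Lipschitz, such that $B(y+sV(z),s)\subset\Omega$ whenever $y\in\Omega$, $|y-z|\le1/M$ and $0\le s\le1/M$.
\item[(iii)] If $\xi$ is a standard Gaussian vector, then $\PP(z+s\xi\notin\Omega)\ge1/M$ for all $z\in\partial\Omega$ and $0<s\le1/M$.
\end{enumerate}
\end{assumption}

Every Lipschitz domain satisfies (ii) and (iii) for some $M$. Exterior cones give (iii). In a boundary chart, a large multiple of the vertical direction satisfies (ii), and away from the boundary $V=0$ does. These choices can be joined by a partition of unity, since a convex combination of displacements can be carried out one summand at a time.

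For a convex domain containing $B(0,r)$, it suffices that $M\ge2\sqrt d/r$. A supporting hyperplane gives (iii), and (ii) holds with $V=-2\Pi/r$, where $\Pi$ is the projection onto $[-1,1]^d$.

\begin{assumption}[Stability]\label{A2}
For an integer $\Lambda\ge1$, we have $\|\G f\|_\infty\le\Lambda\|f\|_\infty$ for all $f$.
\end{assumption}

This is the maximum-norm form of the Lipschitz hypothesis in \cite{DHL}. By the maximum principle it holds for all $\eps$ and every $b$ if $c\ge1/\Lambda$ in $\Omega$. It also holds if $b_1\ge2/\Lambda$ in $\Omega$, with the barrier $\Lambda(1+x_1)/2$.

Fix an exponent $a\ge1$. We call a scalar or vector function $g$ \emph{describable} if, for every integer $\nu\ge1$, there is a polynomial $g_\nu$ with rational coefficients, of degree and total bit length at most $(M\nu)^a$, such that $|g-g_\nu|\le2^{-\nu}$ on $[-3,3]^d$. We call $f:\R^d\to[-1,1]$ \emph{admissible} if it is $M$-Lipschitz and describable.

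\begin{assumption}[Description]\label{A3}
The functions $b$ and $c$ are describable. For every $\nu\ge1$ there is a set $\Omega_\nu$ that agrees with $\Omega$ at all points of $[-3,3]^d$ farther than $2^{-\nu}$ from $\partial\Omega$. It is given by a Boolean combination of polynomial inequalities with rational coefficients, with degrees and total bit length at most $(M\nu)^a$.
\end{assumption}

Polynomial data and semialgebraic domains with rational coefficients satisfy this assumption. In fixed dimension, so do all coefficients that are analytic near $\overline\Omega$, with $c\ge0$ there. Indeed, after multiplication by a cutoff of Gevrey class $2$, polynomials of degree $O(\nu^2)$ give the required accuracy.

\subsection{Prior Estimates}

Put $\sigma=\sqrt{2\eps}$ and let $W$ be a Brownian motion in $\R^d$. For $x\in\overline\Omega$ define
\[
X_t=x-\int_0^tb(X_s)\,ds+\sigma W_t,\qquad \tau=\inf\{t\ge0:X_t\notin\Omega\}.
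\]
All boundary points are regular by (iii), and the Feynman--Kac formula \cite{Fre} reads
\[
\G f=\int_0^\infty\sP_tf\,dt,\qquad
\sP_tf(x)=\E\Big[1_{\{\tau>t\}}e^{-\int_0^tc(X_s)ds}f(X_t)\Big].
\]
This also defines $\G f$ for bounded Borel $f$.

\begin{lemma}\label{gir}
Let $\theta$ be progressively measurable and suppose that
\[
Z_t=x-\int_0^tb(Z_s)\,ds+\sigma\Big(W_t+\int_0^t\theta_s\,ds\Big),\qquad0\le t\le S.
\]
Then, for every Borel set $\mathcal B$ of paths on $[0,S]$,
\[
|\PP(Z\in\mathcal B)-\PP(X\in\mathcal B)|\le\frac12\Big(\E\int_0^S|\theta_t|^2dt\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The relative entropy of the law of $W+\int\theta$ with respect to Wiener measure is at most $\frac12\E\int|\theta|^2$ \cite[Proposition 1]{Leh}. Since $b$ is Lipschitz, $Z$ and $X$ are the images of $W+\int\theta$ and $W$ under the same continuous map. Now apply Pinsker's inequality.
\end{proof}

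\begin{lemma}\label{time}
Let Assumptions \ref{A1} and \ref{A2} hold, let $|f|\le1$, and let $T$ be a positive multiple of $2\Lambda$. Then
\begin{equation}\label{tail}
\Big\|\G f-\int_0^T\sP_tf\,dt\Big\|_\infty\le\Lambda2^{-T/(2\Lambda)}.
\end{equation}
If $f$ is also $M$-Lipschitz and $1/\Delta t$ is a positive integer, then
\begin{equation}\label{quad}
\Big\|\int_0^T\sP_tf\,dt-\Delta t\sum_{j=1}^{T/\Delta t}\sP_{j\Delta t}f\Big\|_\infty\le3M^2T\sqrt{\Delta t}.
\end{equation}
\end{lemma}

\begin{proof}
The function $\sP_t1$ is nonincreasing in $t$ and has integral at most $\Lambda$. Hence $\sP_{2\Lambda}1\le1/2$, and \eqref{tail} follows from $\int_T^\infty\sP_t1\,dt=\sP_T\G1$.

The weight in the definition of $\sP_t$ is nonincreasing. For $t\le S\le t+\Delta t$ we therefore have
\[
|\sP_Sf-\sP_tf|\le\sP_t1-\sP_S1+M\big(M\Delta t+\sqrt{2d\,\Delta t}\big).
\]
Integrate over each step and sum. The first difference contributes at most $\Delta t$ by telescoping, which gives \eqref{quad}.
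\end{proof}

\section{Approximation Error}\label{approx}

\subsection{Error Estimate}

For $\delta,\eps_0\in(0,1]$ put
\[
Q=\frac{M\Lambda}{\delta}\ln\frac e{\eps_0}.
\]
In expressions such as $Q^C$, the exponent depends only on $a$ and may change from line to line.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A3} hold and let $f$ be admissible. There is a ReLU network $\Psi$ of size at most $Q^C$, with weights and biases in $[-2,2]$, such that
\[
\max_{x\in\overline\Omega}|\G f(x)-\Psi(\eps,x)|\le\delta
\]
for every $\eps\in[\eps_0,1]$ for which Assumption \ref{A2} holds. Given the descriptions of the data, a randomized algorithm finds such a network in $Q^C$ bit operations with probability at least $1/2$.
\end{theorem}

\begin{corollary}\label{don}
Let Assumptions \ref{A1} and \ref{A3} hold, let $\phi_1,\dots,\phi_m$ be admissible, and put $\mathscr If=\sum_kf(x_k)\phi_k$. There is a DeepONet of size at most $(mQ)^C$, with parameters in $[-2,2]$, such that
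\begin{equation}\label{donerr}
\|\G f-\sN_\eps(f)\|_\infty\le\Lambda\|f-\mathscr If\|_\infty+\delta\max_k|f(x_k)|
\end{equation}
for all $f\in C([-1,1]^d)$ and all $\eps\in[\eps_0,1]$ for which Assumption \ref{A2} holds.

In particular, let $\mu$ be the centered Gaussian measure with covariance $\sum_{j\in2\mathbb Z^d}e^{-|x-y-j|^2/(2l^2)}$. Then a DeepONet of size at most $Q^{C'}$, with $C'=C'(a,d,l)$, satisfies
\[
\big(\E_{f\sim\mu}\|\G f-\sN_\eps(f)\|_\infty^2\big)^{1/2}\le\delta
\]
for the same values of $\eps$.
\end{corollary}

\begin{proof}
Take the identity as the branch net and $\tau_0=0$. Let $\tau_k$ be the network of Theorem \ref{main} for $\phi_k$ with accuracy $\delta/m$. Linearity and stability give \eqref{donerr}.

For $\mu$, let $\mathscr I$ be trigonometric interpolation at $(2q+1)^d$ equidistant sensors. The Fourier coefficients satisfy
\[
\|f-\mathscr If\|_\infty\le2\sum_{|k|_\infty>q}|\widehat f_k|,\qquad
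\E|\widehat f_k|^2\le C_{d,l}\,e^{-\pi^2l^2|k|^2/2}.
\]
Thus $q$ of order $\sqrt{\ln(2\Lambda/\delta)}$ suffices, and $\E\sup|f|^2$ is bounded in terms of $d$ and $l$. The cardinal functions are bounded by $1$. They are admissible after multiplying $M$ by $C_dq$ and enlarging $a$ in terms of $d$. Reducing $\delta$ by a constant factor finishes the proof.
\end{proof}

In one dimension, the trunk of \cite{DHL} has one hidden layer and a width independent of $\eps$. Neither feature survives in the plane.

\begin{theorem}\label{low}
Let $\Omega$ be the unit disc, $b=(1,0)$, $c=0$ and $\eps\le1/16$. Suppose that a DeepONet with arbitrary real weights satisfies $\|\G1-\sN_\eps(1)\|_\infty\le1/10$, and that its trunk has hidden widths $w_1,\dots,w_L$. Then
\[
\prod_{j=1}^L(2w_j+1)\ge(108\,\eps)^{-1/2}.
\]
In particular, the trunk has at least $\frac12\log_3\frac1{108\eps}$ neurons, and at fixed depth its width grows like a power of $1/\eps$.
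\end{theorem}

\subsection{Reduction to Characteristics}

Let $\Phi_t$ be the flow of $-b$. Given $S>0$, $0<\kappa\le1$ and $n\ge2$, define the geometric grid
\[
t_0=0,\qquad t_k=S(1+\kappa)^{k-n}\quad(1\le k\le n),\qquad h_k=t_{k+1}-t_k.
\]
Thus $h_k=\kappa t_k$ for $k\ge1$. The \emph{split path} starts at $Y_0=x$ and is given by
\begin{equation}\label{split}
\begin{aligned}
Y_t&=\Phi_{t-t_k}(Y_{t_k}),\qquad t_k\le t<t_{k+1},\\
Y_{t_{k+1}}&=\Phi_{h_k}(Y_{t_k})+\sigma(W_{t_{k+1}}-W_{t_k}).
\end{aligned}
\end{equation}
A \emph{survival test with tolerance $\eta\ge0$} is any random variable $J\in\{0,1\}$ such that
\begin{align*}
J&=1\quad\text{if }B(Y_t,\eta)\subset\Omega\text{ for all }t\in[t_1,S],\\
J&=0\quad\text{if }B(Y_t,\eta)\cap\Omega=\emptyset\text{ for some }t\in[t_1,S].
\end{align*}
For $\eta=0$ it records whether the pieces of characteristics after time $t_1$ stay in $\Omega$.

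\begin{theorem}\label{red}
Let Assumption \ref{A1} hold. For $T\ge1$, $0<\beta\le1/2$ and $0<\eps_0\le1$, put
\[
R=\lceil MT/\beta\rceil,\qquad\ell=\lceil\ln(e/\eps_0)\rceil,\qquad
\kappa=R^{-20}\ell^{-2},\qquad n=1+R^{25}\ell^3.
\]
Let $\eps\in[\eps_0,1]$, $0<S\le T$ and $x\in\overline\Omega$. Then, for every Borel function with $|f|\le1$ and every survival test with tolerance $\eta\le\sqrt{\eps\kappa t_1}$,
\begin{equation}\label{est}
\Big|\sP_Sf(x)-\E\Big[J\exp\Big(-\sum_{k=0}^{n-1}h_kc(Y_{t_k})\Big)f(Y_S)\Big]\Big|\lesssim\beta.
\end{equation}
\end{theorem}

The grid depends on the flow and the domain only through $M$. The powers of $R$ are chosen for ease of verification. We will use that $R\ge4$, $d\le M\le MT\le R/2$, $1/R\le\beta$, and
\begin{equation}\label{range}
\tfrac12R^5\ell\le\ln(S/t_1)\le R^5\ell.
\end{equation}
In particular $t_1\le\kappa S$, so $h_k\le\kappa T$ for all $k$.

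For a continuous path $\omega$, let $I(\omega)$ be the indicator that $\omega_t\in\Omega$ for all $t\in[t_1,S]$. The next lemma, proved in Appendix \ref{app1}, shows that the interval $[0,t_1]$ can be ignored.

\begin{lemma}\label{start}
In the setting of Theorem \ref{red}, $\PP(\tau\le t_1,\ I(X)=1)\le3\beta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{red}]
For $t_k\le t<t_{k+1}$ put $Z_t=Y_t+\sigma(W_t-W_{t_k})$, and put $Z_S=Y_S$. By \eqref{split}, $Z$ is continuous and
\begin{equation}\label{Z}
Z_t=x-\int_0^tb(Y_s)\,ds+\sigma W_t.
\end{equation}

\emph{Step 1: a good event.} Let $\lambda=R^{-9}$ and $K^2=2d\ln(2dn/\beta)$. Since $2dn/\beta\le R^{27}\ell^3$, we have $1\le K^2\le30R^2\ell$, and so
\begin{equation}\label{small}
K^2\kappa\le30R^{-18}/\ell.
\end{equation}
Let $\mathcal E$ be the event that
\begin{align*}
|W_t-W_{t_k}|&\le K\sqrt{h_k}&&\text{for all }k<n\text{ and }t\in[t_k,t_{k+1}],\\
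\sigma|W_t-W_s|&\le1/(4M)&&\text{for all }s,t\in[0,S]\text{ with }|t-s|\le\lambda.
\end{align*}
Recall that $\PP(\sup_{t\le h}|W_t|>\rho)\le2de^{-\rho^2/(2dh)}$. The first condition therefore fails with probability at most $\beta$. For the second, use this bound with $\rho=1/(8\sqrt2M)$ on at most $R^{10}$ intervals $[j\lambda,(j+2)\lambda]$. The failure probability is at most $R^{11}e^{-R^3}\le\beta$. Thus $\PP(\mathcal E^c)\le2\beta$.

\emph{Step 2: two pushed paths.} The direction of the push must be absolutely continuous in time, so we evaluate $V$ along a smoothed path. With $W_s=0$ for $s<0$, set
\[
A_t=x-\int_0^tb(Y_s)\,ds+\frac\sigma\lambda\int_{t-\lambda}^tW_s\,ds.
\]
This process is adapted, and $\E|\dot A_t|^2\le2M^2+4d/\lambda\le R^{11}$. On $\mathcal E$ we have $|A_t-Z_t|\le1/(4M)$. Define
\[
w(t)=\min\{\sqrt t,\ t/\sqrt{t_1}\},\qquad r(t)=2\sigma K\sqrt\kappa\,w(t),\qquad
Z_t^\pm=Z_t\pm r(t)V(A_t).
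\]
Then $Z_0^\pm=x$, and $r(t)\le1/(4M^2)$ by \eqref{small}.

Suppose that $\mathcal E$ occurs and $t\in[t_1,S]$. Then $|Z_t-Y_t|\le\sigma K\sqrt{\kappa t}=r(t)/2$ and $\eta\le r(t)/2$. Hence
\[
B(Y_t,\eta)\subset B(Z_t,r(t)).
\]
We apply Assumption \ref{A1}(ii) twice, with $z=A_t$ and $s=r(t)$. If $Z_t^-\in\Omega$, the choice $y=Z_t^-$ gives $B(Z_t,r(t))\subset\Omega$. If $B(Z_t,r(t))$ contains a point $y\in\Omega$, then
\[
Z_t^+\in B\big(y+r(t)V(A_t),r(t)\big)\subset\Omega.
\]
In both cases $|y-z|\le1/M$, as required. Consequently, on $\mathcal E$,
\[
I(Z^-)\le J\le I(Z^+),\qquad I(Z^-)\le I(Z)\le I(Z^+).
\]
It follows that
\begin{equation}\label{sand}
\E|J-I(Z)|\le\E I(Z^+)-\E I(Z^-)+2\PP(\mathcal E^c).
\end{equation}

\emph{Step 3: the cost of pushing.} By \eqref{Z}, the processes $Z$ and $Z^\pm$ have the form required in Lemma \ref{gir}, with
\[
\theta=\frac{b(Z)-b(Y)}\sigma,\qquad
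\theta^\pm=\frac1\sigma\Big(b(Z^\pm)-b(Y)\pm\frac d{dt}\big(rV(A)\big)\Big).
\]
Both $Z-Y$ and $r$ carry a factor $\sigma$, which cancels the denominator. For almost every $t\in(t_k,t_{k+1})$, each of $|\theta_t|$ and $|\theta_t^\pm|$ is at most
\[
M|W_t-W_{t_k}|+2K\sqrt\kappa\,\big(M^2w+M\dot w+Mw|\dot A_t|\big).
\]
We have $\int_0^Sw^2\le T^2$ and $\int_0^S\dot w^2=1+\frac14\ln(S/t_1)$. By \eqref{range} and \eqref{small}, the expected integral of the square of the last display is
\[
\lesssim M^2dT^2\kappa+K^2\kappa\big(M^4T^2+M^2R^5\ell+M^2T^2R^{11}\big)\lesssim R^{-5}.
\]
Thus the laws of $Z$, $Z^+$ and $Z^-$ are all within $O(\beta)$ of the law of $X$ in total variation. In particular, \eqref{sand} gives $\E|J-I(Z)|\lesssim\beta$.

\emph{Step 4: conclusion.} On $\mathcal E$ we have $|Z_t-Y_{t_k}|\le Mh_k+\sigma K\sqrt{h_k}$ for $t\in[t_k,t_{k+1}]$. Therefore
\[
\Big|\int_0^Sc(Z_t)\,dt-\sum_kh_kc(Y_{t_k})\Big|\le MT\big(M\kappa T+\sqrt{2K^2\kappa T}\big)\lesssim\beta.
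\]
Let $F(\omega)=e^{-\int_0^Sc(\omega_t)dt}f(\omega_S)$, so that $|F|\le1$. Since $Y_S=Z_S$, the expectation in \eqref{est} is within $O(\beta)$ of $\E[I(Z)F(Z)]$. By Step 3 it is then within $O(\beta)$ of $\E[I(X)F(X)]$. Finally, $I(X)$ differs from $1_{\{\tau>S\}}$ only on the event in Lemma \ref{start}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Call $(\eps,x)$ \emph{valid} if $x\in\overline\Omega$, $\eps\in[\eps_0,1]$, and Assumption \ref{A2} holds for $\eps$. Under Assumption \ref{A3}, characteristics can be followed at a cost polynomial in the number of correct digits. This leads to the following pointwise solver, whose details are in Appendix \ref{app2}.

\begin{lemma}\label{alg}
In the setting of Theorem \ref{main}, there are integers $\nu,T\le Q^C$ and a randomized algorithm using $Q^C$ bit operations with the following property. It maps each point $z$ of the grid
\[
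\Gamma=2^{-\nu}\mathbb Z^{d+1}\cap[-2,2)^{d+1}
\]
to a dyadic number $\zeta(z)\in[-T,T]$, and
\[
|\E\zeta(z)-\G f(x)|\le\delta/2
\]
whenever $(\eps,x)$ is valid and $|z-(\eps,x)|_\infty\le2^{-\nu}$.
\end{lemma}

\emph{Fixing the random bits.} We use Adleman's argument \cite{Adl}. Average $N$ independent runs, where $N$ is a power of two. By Hoeffding's inequality, the average differs from $\E\zeta(z)$ by more than $\delta/2$ with probability at most $2e^{-N\delta^2/(8T^2)}$. Since $\Gamma$ has $2^{(\nu+2)(d+1)}$ points, some $N\le Q^C$ makes the sum of these probabilities over $\Gamma$ less than $1/2$.

So, with probability at least $1/2$, one choice of the random bits works for all $z\in\Gamma$. Fix such a choice. The resulting deterministic computation can be converted in polynomial time into a Boolean circuit of size $Q^C$ \cite[Chapter 6]{AB}. From the digits of any grid point within $2^{-\nu}$ of a valid pair, the circuit computes $\G f(x)$ to accuracy $\delta$. On binary inputs it is a ReLU network, because negation is $1-s$ and conjunction is $\mathrm{ReLU}(s+t-1)$.

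\emph{Reading a real input.} We combine digit extraction \cite{BMM} with a median over shifted grids \cite{LSYZ,Sie}. Put $\gamma=2^{-\nu}/(2d+3)$ and
\[
\Theta(t)=\mathrm{ReLU}(t/\gamma+1)-\mathrm{ReLU}(t/\gamma).
\]
Then $\Theta=1$ on $[0,\infty)$ and $\Theta=0$ on $(-\infty,-\gamma]$. Starting from $\rho=t\in[0,4)$, perform
\[
e_i=\Theta(\rho-2^{-i}),\qquad\rho\leftarrow\rho-2^{-i}e_i,\qquad i=-1,0,\dots,\nu.
\]
The $e_i$ are the exact binary digits of $t$ unless $t\in2^{-\nu}\mathbb Z+(-\gamma,0)$.

For each $j=0,\dots,2d+2$, apply this procedure to all coordinates of $(\eps,x)+(2+j\gamma)(1,\dots,1)$. If no coordinate is exceptional, the digits encode, after subtracting $2$, a point of $\Gamma$ within $2^{-\nu}$ of $(\eps,x)$. Feed the digits to a copy of the circuit.

Each of the $d+1$ coordinates is exceptional for at most one $j$. For a valid pair, at least $d+2$ of the $2d+3$ outputs are therefore within $\delta$ of $\G f(x)$, and so is their median. The median is computed by a sorting network of maxima and minima, which is a ReLU network. Large factors such as $1/\gamma$ are obtained by repeated doubling. Thus all parameters can be kept in $[-2,2]$, and the total size is at most $Q^C$. \qed

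\subsection{Proof of Theorem \ref{low}}

Let $u=\G1$ and $g=e^{-(1-|x|^2)/(16\eps)}$. On $D=\Omega\cap\{x_1>1/4\}$,
\[
\sL g=\Big(-\frac14-\frac{|x|^2}{64\eps}+\frac{x_1}{8\eps}\Big)g\ge\Big(\frac1{64\eps}-\frac14\Big)g\ge0.
\]
Hence $v=x_1-1/4-g$ satisfies $\sL v\le1$ in $D$, and $v\le0\le u$ on $\partial D$. By comparison,
\begin{equation}\label{big}
u(x)\ge\tfrac14-e^{-3}>\tfrac15\qquad\text{if }x_1\ge\tfrac12\text{ and }1-|x|^2\ge48\eps.
\end{equation}

Consider the boundary arc $\{|x|=1,\ x_1\ge1/2\}$. Suppose that the first $j-1$ hidden layers are affine on the convex hull of a subarc. A nonzero affine function vanishes at no more than two points of the circle. We can therefore cut the subarc into at most $2w_j+1$ closed pieces on which no preactivation of layer $j$ changes sign. Layer $j$ is affine on the convex hull of each piece.

By induction, the arc is covered by at most $N=\prod_j(2w_j+1)$ subarcs on whose convex hulls $\sN_\eps(1)$ is affine. One of them has half-angle $\alpha\ge\pi/(3N)$. At its endpoints $u=0$, so $\sN_\eps(1)\le1/10$ there and at the midpoint $x$ of its chord. Thus $u(x)\le1/5$, and \eqref{big} gives
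\[
48\eps>1-|x|^2=\sin^2\alpha\ge4/(9N^2).
\]
This is the first claim. The bound on the number of neurons follows from $2w+1\le3^w$. \qed

\section{Generalization Capability}\label{general}

\subsection{Main Results}

A central observation of \cite{DHL} is that a loss function should give substantial weight to the layers. Since \eqref{donerr} holds at every point, it survives any such weighting.

Fix $\eps=\eps_0$. Let $\mathcal K$ be the set of continuous $f$ on $[-1,1]^d$ with $|f|\le1$ and $\|f-\mathscr If\|_\infty\le\delta/\Lambda$. Let $\varrho$ be any probability measure on $\mathcal K\times\overline\Omega$. It may depend on $\eps$ and be concentrated in the layers. The training data are $N$ independent copies $(F_i,y_i,U_i)$ of a triple with
\[
(F,y)\sim\varrho,\qquad\E[U\mid F,y]=\G F(y),\qquad|U|\le2\Lambda.
\]
Let $\mathcal H$ consist of all DeepONets with the sensors and layer widths of the network in \eqref{donerr}, with parameters in $[-2,2]$ and output clipped to $[-\Lambda,\Lambda]$.

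\begin{theorem}\label{gen}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $\widehat\sN$ be a measurable minimizer over $\mathcal H$ of $\sum_i|\sN(F_i)(y_i)-U_i|^2$. Then
\[
\E\int|\G f(y)-\widehat\sN(f)(y)|^2\,d\varrho(f,y)\lesssim\delta^2+\frac{(mQ)^C\ln(2N)}N.
\]
\end{theorem}

For general classes of ReLU networks, reaching uniform accuracy from samples is intractable \cite{BGV}. For operators of the form \eqref{pde}, few data suffice if they are accurate. Fix $\Omega$, $M$ and $\Lambda$. Let $\mathcal C_\eps$ be the set of pairs $(b,c)$ that satisfy Assumptions \ref{A1} and \ref{A2} and whose restrictions to $[-1,1]^d$ extend holomorphically, bounded by $M$, to the $1/M$-neighborhood of this cube in $\mathbb C^d$.

\begin{theorem}\label{ident}
There is a constant $C_*=C_*(\Omega,M,\Lambda)$ with the following property. For all $\eps,\delta\in(0,1/2]$ there are at most $C_*\ln^{2d}\frac1{\eps\delta}$ trigonometric inputs $f_i$ and at most $C_*\ln^d\frac1{\eps\delta}$ locations $y_j$, independent of the coefficients, such that the solution operators $\G,\G'$ of any two pairs in $\mathcal C_\eps$ satisfy
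\[
\max_{i,j}|\G f_i(y_j)-\G'f_i(y_j)|\le(\eps\delta)^{C_*}
\quad\Longrightarrow\quad
\sup_{|f|\le1}\|\G f-\G'f\|_\infty\le\delta.
\]
\end{theorem}

\begin{remark}
Take any describable pair in $\mathcal C_\eps$ that fits the labels to this accuracy, on a domain as in Assumption \ref{A3}, and build its DeepONet by Corollary \ref{don}. This network satisfies \eqref{donerr} for the true operator, up to an extra term $\delta\|f\|_\infty$. Theorem \ref{ident} concerns the information in the data. It does not cover noise of fixed size, nor an arbitrary network that fits the labels.
\end{remark}

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{gen}}

Given Corollary \ref{don}, this is the standard argument for least squares \cite{GKKW}. Let $H\le(mQ)^C$ be the number of neurons, including the inputs. There are at most $H^2$ parameters, and the output is Lipschitz in them with constant $(2H)^{O(H)}$. Hence $\mathcal H$ has a $1/N$-net in the uniform norm on $\mathcal K\times\overline\Omega$ whose cardinality has logarithm $\lesssim H^4\ln(2N)$.

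For $\sN\in\mathcal H$ put
\[
D_\sN=|\sN(F)(y)-U|^2-|\G F(y)-U|^2.
\]
Its mean is $e(\sN)=\int|\G f(y)-\sN(f)(y)|^2d\varrho$. Moreover $|D_\sN|\lesssim\Lambda^2$ and $\E D_\sN^2\lesssim\Lambda^2e(\sN)$. Write $\widehat e(\sN)$ for its sample mean. Apply Bernstein's inequality on the net, and note that passing to a nearest net point changes $D_\sN$ by $O(\Lambda/N)$. With probability at least $1-e^{-t}$, all $\sN\in\mathcal H$ then satisfy
\[
|\widehat e(\sN)-e(\sN)|\le\tfrac12e(\sN)+O\Big(\frac{\Lambda^2(H^4\ln(2N)+t)}N\Big).
\]
By \eqref{donerr}, some $\sN_*\in\mathcal H$ has $e(\sN_*)\le4\delta^2$, since clipping does not increase the error. Use $\widehat e(\widehat\sN)\le\widehat e(\sN_*)$ and integrate the resulting tail bound in $t$. \qed

\subsubsection{Proof of Theorem \ref{ident}}

In this proof constants may depend on $\Omega$, $M$ and $\Lambda$. Let $\gamma=(\eps\delta)^{C_1}$, with $C_1$ large. Fix a closed cube $D\subset\Omega$ and a cutoff $\chi$ of Gevrey class $2$ that is compactly supported in $\Omega$ and equals $1$ near $D$.

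The inputs are $\cos(\pi k\cdot x)$ and $\sin(\pi k\cdot x)$ for $k\in\mathbb Z^d$ with $|k|_\infty\le C_2\ln^2(1/\gamma)$. The locations are the tensor Chebyshev nodes of $D$, with $\lceil\ln(1/\gamma)\rceil$ nodes in each direction, and their shifts by $\pm h$ along the axes, where $h=\gamma^{1/3}$. Suppose that the labels of $(b,c)$ and $(b',c')$ differ by at most $\gamma$.

Let $v$ be one of $\chi,\chi x_1,\dots,\chi x_d$, and put $f=\sL v$, so that $\G f=v$. The function $f$ is compactly supported and of Gevrey class $2$, with bounds independent of $\eps$. Its Fourier coefficients are therefore $O(e^{-c_0\sqrt{|k|}})$ for some $c_0>0$. For $C_2$ large, $f$ is within $O(\gamma)$ of a combination of the inputs whose coefficients have bounded absolute sum. By stability, $g=\G'f-v$ is $O(\gamma)$ at all locations and $O(1)$ everywhere. It solves
\[
\sL'g=(b-b')\cdot\nabla v+(c-c')v.
\]

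Interior Schauder estimates on balls of radius comparable to $\eps$ give $\|g\|_{C^3}\lesssim\eps^{-3}$ near $D$. Central differences then show that, at the Chebyshev nodes,
\[
|\sL'g|\lesssim\gamma h^{-2}+h\eps^{-3}\lesssim\gamma^{1/3}\eps^{-3}.
\]
Taking first $v=\chi$ and then $v=\chi x_i$ gives the same bound for $c-c'$ and $b-b'$ at the nodes.

Chebyshev interpolation has polylogarithmic Lebesgue constants and converges geometrically for these functions. Hence $|b-b'|+|c-c'|\lesssim\gamma^{\alpha_1}\eps^{-3}$ on $D$, for some $\alpha_1>0$. The two-constants theorem, applied on the complexified lines through the center of $D$, gives
\[
\omega:=\sup_{[-1,1]^d}\big(|b-b'|+|c-c'|\big)\lesssim(\gamma^{\alpha_1}\eps^{-3})^{\alpha_2}
\]
for some $\alpha_2>0$. Neither exponent depends on $C_1$.

Apply Lemma \ref{gir} to the process with drift $-b'$ until it leaves $\Omega$ and drift $-b$ afterwards. For every $|f|\le1$ this yields
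\[
\|\sP_tf-\sP_t'f\|_\infty\le\omega\big(\sqrt t/\sigma+t\big).
\]
By \eqref{tail}, some $T\lesssim\ln(1/\delta)$ makes the tails of both operators at most $\delta/4$. For $C_1$ large, the integral of the last bound over $[0,T]$ is at most $\delta/2$. \qed

\section{Examples}\label{ex}

The following problems satisfy Assumptions \ref{A1}--\ref{A3} for all $0<\eps\le1$. Unbounded fields are modified outside $[-3,3]^d$.

\begin{example}
On $\Omega=(0,1)^d$ take $b=(1,\dots,1)$ and $c=1$. For $d=2$ this is the problem studied numerically in \cite{DHL}. Here $\Lambda=1$, $M$ is polynomial in $d$, and $a$ is absolute. The network for $f=1$ thus has size polynomial in $d$, $1/\delta$ and $\ln(e/\eps)$ jointly.
\end{example}

\begin{example}
On $\Omega=(-1,1)^2\setminus B(0,1/2)$ take $b=(1,0)$ and $c=0$, so that $\Lambda=2$. This geometry is of Hemker type \cite{HO2}. It has outflow layers, characteristic boundary layers, tangency points and interior layers.
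\end{example}

\begin{example}
On the Fichera domain $(-1,1)^3\setminus[0,1]^3$ take $c=1$ and any field $b$ that is analytic on $\R^3$, for instance an Arnold--Beltrami--Childress flow. Then $\Lambda=1$, whatever the streamlines do.
\end{example}

\section{Conclusion and Future Directions}\label{concl}

For describable data on Lipschitz domains, with $c\ge0$, stability in the maximum norm implies that DeepONets of size polylogarithmic in $1/\eps$ resolve every layer of \eqref{pde}. The reason is that the problem reduces to polylogarithmically many characteristic problems. Some growth with $1/\eps$ is unavoidable in two dimensions.

Our exponents are large, and the networks emulate a finite-precision computation, so they are not proposed as a practical architecture. We have not studied the optimization error. The best power of $\ln(1/\eps)$ remains open. So does the case of a variable diffusion matrix, where the path laws compared in Theorem \ref{red} are in general mutually singular. It would also be useful to know whether adaptive locations can replace the accurate labels in Theorem \ref{ident}.

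\section{Appendix}

\subsection{Proof of Lemma \ref{start}}\label{app1}

Put $q=R^2$, $s_0=0$, and $s_j=\eps SR^{-4-6(q-j)}$ for $1\le j\le q$. Then
\[
\ln(S/s_1)\le\ell+(4+6R^2)\ln R\le\tfrac12R^5\ell.
\]
By \eqref{range}, $t_1\le s_1\le s_q\le S/2$. On $\{\tau\le t_1\}$, all times $\tau+s_j$ with $j\ge1$ therefore lie in $[t_1,S]$. By the strong Markov property, it suffices to show that the diffusion started at any $z\in\partial\Omega$ lies in $\Omega$ at all of $s_1,\dots,s_q$ with probability at most $3\beta$.

By Lemma \ref{gir}, replacing this diffusion by $z+\sigma W$ changes the probability by at most $M\sqrt{s_q}/(2\sigma)\le\beta$.

Next replace $(W_{s_j})_{j\le q}$ by independent centered Gaussian vectors with covariances $(s_j-s_{j-1})\mathrm{Id}$. By the chain rule, the relative entropy of the first law with respect to the second is
\[
\sum_{j=2}^q\frac{\E|W_{s_{j-1}}|^2}{2(s_j-s_{j-1})}\le\frac{qd}{2(R^6-1)}\le R^{-3}.
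\]
By Pinsker's inequality, this replacement also costs at most $\beta$.

Finally, $\sigma\sqrt{s_q}\le1/M$. By Assumption \ref{A1}(iii), the independent points all lie in $\Omega$ with probability at most $(1-1/M)^q\le e^{-R}\le\beta$. \qed

\subsection{Proof of Lemma \ref{alg}}\label{app2}

Choose $T$ and $\Delta t$ so that the right-hand sides of \eqref{tail} and \eqref{quad} are each at most $\delta/8$. Let $\beta$ be a small absolute multiple of $\delta/T$. Then $T$, $1/\Delta t$ and the parameters $R$, $1/\kappa$, $n$ of Theorem \ref{red} can be taken at most $Q^C$.

It suffices to produce, for each $S\in\{\Delta t,2\Delta t,\dots,T\}$, a number in $[-1,1]$ whose mean is within $O(\beta)$ of $\sP_Sf(x)$. We then let $\zeta$ be $\Delta t$ times the sum of these numbers, suitably rounded. Put
\[
\eta=\big(\eps_0\kappa\,\Delta t\,e^{-R^5\ell}\big)^{1/2}.
\]
By \eqref{range}, this tolerance is allowed for all these $S$. Also $\ln(1/\eta)\le Q^C$ and $MT\eta\le\beta$. The precision $\nu$ is chosen below.

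\emph{Following a characteristic.} Let $D=\lceil(M\nu)^a\rceil$. The polynomial $b_\nu$ has degree at most $D$, and $|b_\nu|\le2M$ on $[-3,3]^d$. Let $y\in[-2,2]^d$ and $v\in\mathbb C^d$ with $|v|\le1/(2D)$. Restrict $b_\nu$ to the real segment of half-length $1/2$ centered at $y+\operatorname{Re}v$ in the direction of $\operatorname{Im}v$. Bernstein's growth estimate, $|p(is)|\le e^{D|s|}\max_{[-1,1]}|p|$ for real $s$ and $\deg p\le D$, gives
\[
|b_\nu(y+v)|\le2eM\le6M.
\]
The solution of $\dot y=-b_\nu(y)$ starting at $y$ is therefore holomorphic for $|t|<1/(12MD)$ and stays within $1/(2D)$ of $y$. For $0\le t\le1/(24MD)$, its Taylor polynomial of degree $\nu$ has error at most $2^{-\nu}$. If $y$ is dyadic with $O(\nu)$ digits, the Taylor coefficients are rational, and the usual recursion computes them in $(M\nu)^C$ bit operations.

\emph{Computing the split path.} Write $W_{t_{k+1}}-W_{t_k}=\sqrt{h_k}\,\xi_k$. The algorithm uses the $\xi_k$ rounded to precision $2^{-\nu}$, and returns $0$ if one of their coordinates exceeds $\nu$ in modulus. It takes the starting point and the diffusion parameter from $z$, which changes $\sigma$ by $O(2^{-\nu/2})$.

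Divide each $[t_k,t_{k+1})$ into pieces of length at most $1/(24MD)$. Follow the Taylor polynomial on each piece, round its endpoint to precision $2^{-\nu}$, and add the rounded displacements at the times $t_k$. This defines a piecewise polynomial path $\widetilde Y$ with at most $(Q\nu)^C$ pieces.

Stop and set $J=0$ as soon as a piece, or its starting point, leaves $\Omega_\nu\cap[-3/2,3/2]^d$ at a time in $[t_1,S]$. The final point $\widetilde Y_S$ is tested as well. If the algorithm never stops, set $J=1$. Each test asks whether a Boolean combination of sign conditions on rational polynomials in the single variable $t$ can be satisfied. This is decidable in time polynomial in their number, degrees and bit lengths \cite[Chapter 10]{BPR}. The algorithm thus uses $(Q\nu)^C$ bit operations. On grid points not close to a valid pair, we impose the same time limit and clip the output.

\emph{The error.} Because of the stopping rule and the bound $Mt_1\le1/4$, all pieces start in $[-2,2]^d$. Each piece and each displacement contributes a local error of at most $(Q\nu)^C2^{-\nu/2}$, including the error from replacing $b$ by $b_\nu$. The exact flow amplifies errors by at most $e^{MT}$. Until the algorithm stops, we therefore have
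\[
|\widetilde Y_t-Y_t|\le e^{MT}(Q\nu)^C2^{-\nu/2}.
\]
Some $\nu\le Q^{C'}$, with $C'=C'(a)$, makes both this bound and $2^{-\nu}$ smaller than $\eta/2$. We may also require that the event of a large Gaussian coordinate has probability at most $\beta$.

Outside that event, $J$ is a survival test with tolerance $\eta$. Indeed, if $B(Y_t,\eta)\subset\Omega$, then $\widetilde Y_t$ lies in $\Omega$, farther than $2^{-\nu}$ from $\partial\Omega$, and passes the test. If $B(Y_t,\eta)\cap\Omega=\emptyset$ and the algorithm is still running, then $\widetilde Y_t$ fails it for the same reason. On the exceptional event we compare with the exact test, at a cost of at most $\beta$.

If $J=0$, return $0$. If $J=1$, evaluate the weight and the source in \eqref{est} along $\widetilde Y$, using $\max\{c_\nu,0\}$ and $f_\nu$, and clip to $[-1,1]$. This causes an error $\lesssim MT\eta\le\beta$. The rounded and truncated Gaussians can be generated from fair bits in polynomial time, with total variation error at most $\beta$. By Theorem \ref{red}, the mean of the result is within $O(\beta)$ of $\sP_Sf(x)$, as required. \qed

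\end{document}
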